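# How Many Neighbours Does Sobolev Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev Training for operator learning obtains derivative labels by fitting a polynomial of degree $m$ to the $K$ nearest points of a mesh. We determine how large $K$ must be on a random mesh in dimension $n\ge2$. Let $I=\binom{n+m}{n}$. The labels have finite mean-square error exactly when $K\ge I+2$, whatever the degree, and noiseless labels then converge at the rate of a regular grid. We also study the critical moment exponent of the fit. With $q=K-I+1$, it has order $q^{1-1/n}+q/m$, uniformly in $q$ and $m$. We find its exact value for all quadratic fits and for all $K\ge nI$.

## 1. Introduction

Sobolev Training (Czarnecki et al., 2017) fits the derivatives of a target together with its values. Cho, Ryu and Hwang (2024) brought it to operator learning, where targets are known only on a mesh. Their Algorithm 1 produces the missing labels by moving least squares (MLS) on the $K$ nearest mesh points. They select $K$ and the degree $m$ by experiment.

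On an irregular mesh, some stencils lie close to the zero set of a polynomial of degree $m$. Their labels can be arbitrarily large, and they enter the loss squared. We therefore ask: *on a random mesh, what is the smallest $K$ for which the Sobolev loss has a finite mean, and how many moments does each further neighbour add?*

There are two obstacles. First, the $m$-th power of an affine function is below $\varepsilon$ on a set of volume about $\varepsilon^{1/m}$. A small-ball argument thus credits each surplus point with only $1/m$ of a moment. On the line, a surplus that grows with $m$ is in fact necessary. Second, in higher dimensions the degenerate stencils form a variety whose singularities have not been classified, so they cannot be checked case by case.

We show instead that a hypersurface through random points rarely has many nearly coincident sheets. This gives the following results.

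- In every dimension $n\ge2$ and for every degree, two points beyond the interpolation minimum are necessary and sufficient for finite variance.
- The critical moment exponent is determined for all $K$ and $m$, up to a factor depending only on $n$.
- The exponent is determined exactly in three regimes, one of which contains the default setting of Cho et al.

## 2. Preliminaries

### 2.1. Notations

Let $\Pi_m^n$ be the space of polynomials of degree at most $m\ge1$ in $n$ variables. Throughout,
$$n\ge2,\qquad I=\dim\Pi_m^n,\qquad K\ge I,\qquad q=K-I+1 .$$
For $X=(x_1,\dots,x_K)$, let $V(X)=(x_i^\alpha)_{i\le K,\,|\alpha|\le m}$, and let $s(X)$ be its smallest singular value. Thus $1/s(X)$ is the norm of the map from data to least-squares coefficients. With $B$ the open unit ball of $\mathbb R^n$, define
$$\kappa=\sup\Big\{r\ge0:\int_{B^K}s(X)^{-r}\,dX<\infty\Big\}.$$
An invertible affine map of $\mathbb R^n$ changes $s$ by a bounded factor, uniformly over compact families of maps. Hence $B$ may be replaced by any nonempty bounded open set.

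### 2.2. Derivative labels for Sobolev Training

Let $\Omega\subset\mathbb R^n$ be bounded, open and convex. The mesh consists of $J\ge K$ independent points $x_j$ whose common density on $\Omega$ lies between two positive constants. The data are $f_j=u(x_j)+\sigma\xi_j$, where $u\in C^{m+1}(\overline\Omega)$ and the $\xi_j$ are standard Gaussians, independent of each other and of the mesh.

The stencil $S_j$ indexes the $K$ points nearest to $x_j$, including $x_j$. The label is $g_j=\nabla p_j(x_j)$, where
$$p_j=\arg\min_{p\in\Pi_m^n}\sum_{i\in S_j}\omega_{ji}\,|p(x_i)-f_i|^2 .$$
The weights may be any measurable functions of the mesh with values in a fixed interval $[\omega_0,1]$, $\omega_0>0$. Those of Cho et al. qualify with $\omega_0=11^{-4}$. Put
$$\mathcal E_r=\mathbb E\,\frac1J\sum_{j=1}^J|g_j-\nabla u(x_j)|^r .$$
For a model with bounded gradient, the derivative term of the Sobolev loss has finite mean exactly when $\mathcal E_2<\infty$.

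### 2.3. Results on random least squares

Deterministic MLS estimates such as those of Mirzaei (2015) assume a quasi-uniform mesh. Lemma 3.1 of Cho et al. does not track the conditioning of the stencils. For random meshes, Tapiro-Moshe, Aizenbud and Sober (2026) prove high-probability derivative bounds with order $\log J$ points per window. Krieg and Sonnleitner (2024) obtain optimal approximation rates with windows adapted to the sample. Seifert and Gasser (1996) showed that local polynomial regression with compactly supported weights can have infinite unconditional variance.

For a Gaussian $K\times I$ matrix, the analogue of $\kappa$ equals $q$. Zhu and Lu (2026) extend this to independent entries under density assumptions. For dependent entries, the closest result we know is that of Mourtada (2022). Combined with the inequality of Carbery and Wright (2001), it bounds inverse moments of $V(X)$ once $K$ is of order $mI$. The variety $\{s=0\}$ and its singular locus were studied by Caminata, Moon and Schaffler (2022).

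Our proof borrows three ideas. Testing integrability on formal arcs is standard for log canonical thresholds (Ein, Lazarsfeld and Mustață, 2004). Exponentiating a derivation is a common device in non-Archimedean analysis (Kedlaya, 2010). The fact that constant-coefficient differential operators move roots by a controlled amount goes back to Walsh (1922).

## 3. Main results

### 3.1. Approximating derivatives on random meshes

**Theorem 3.1.** *In the setting of Section 2.2, the following hold.*

1. *If $K\ge I+2$, there is $C$, independent of $J$, $u$ and $\sigma$, such that*
$$\mathcal E_2^{1/2}\le C\big(\|u\|_{C^{m+1}}J^{-m/n}+\sigma J^{1/n}\big).$$
*For any $K\ge I$, the same bound holds for $\mathcal E_r^{1/r}$ whenever $1\le r<\kappa$.*
2. *If $K\in\{I,I+1\}$ and $\sigma>0$, then $\mathcal E_2=\infty$ for every $J$ and $u$. If $K\in\{I,I+1\}$ and $\sigma=0$, then for every $J$ there is a monomial $u$ with $\mathcal E_2=\infty$.*

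Appendix B.4 derives this from the results below.

### 3.2. Moment analysis of the fit

**Theorem 3.2.**

1. *If $K\ge I+2$, then $\kappa>2$. Otherwise $\int_{B^K}s^{-2}=\infty$.*
2. *There are $c_n,C_n>0$, depending only on $n$, such that*
$$c_n\Big(q^{1-1/n}+\frac qm\Big)\le\kappa\le C_n\Big(q^{1-1/n}+\frac qm\Big).$$
3. *The equality*
$$\kappa=\min\Big\{q,\ \frac{K-n}{m}\Big\}\tag{1}$$
*holds if $m\le2$, if $q\le n-1$, or if $K-n\ge\max\{2(I-n-1),\,\frac{mn}{m+n}I\}$. The last condition is satisfied whenever $K\ge nI$.*

Appendix B.3 obtains the theorem from two lemmas. The first holds the main work. Let $d_j=\binom{j+n-1}{n-1}$ be the dimension of $\Pi_j^{n-1}$.

**Lemma 3.3.** *For $\theta\in[0,1]$, put $\gamma_\mu=\sum_{k=2}^{\mu}d_{\lfloor\theta k\rfloor}$, with $\gamma_1=0$. Then*
$$\kappa\ge\lambda_\theta:=\min_{1\le\mu\le m}\frac1\mu\min\big\{q+\gamma_\mu,\ \ 2q-1+\theta+(1-\theta)\gamma_\mu\big\}.$$

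The second lemma records three ways in which a stencil degenerates: near a smooth hypersurface, near a hyperplane, or by clustering.

**Lemma 3.4.** *The integral $\int_{B^K}s^{-r}$ diverges for each of the values*
$$r=q,\qquad r=\frac{K-n}{m},\qquad r=\frac n\mu\Big(q-1+\binom{n+\mu-1}{n}\Big)\quad(\mu=1,\dots,m).$$

The lemmas are proved in Appendices B.1 and B.2.

## 4. Hyperparameter selection

The table evaluates these results in the plane, including the choice $K=20$ of Cho et al. Its last entry uses Lemma 3.3 with $\theta=\frac12$.

| $m$ | $I$ | Smallest $K$ with finite variance | $\kappa$ at $K=20$ |
|---|---|---|---|
| 1 | 3 | 5 | $18$ |
| 2 | 6 | 8 | $9$ |
| 3 | 10 | 12 | $6$ |
| 4 | 15 | 17 | in $[13/4,\ 9/2]$ |

For planar quadratic fits, each neighbour adds a full moment up to $K=8$ and half a moment afterwards.

For high degrees, clustering takes over and (1) fails. For example, $n=2$, $q=11$ and $m\ge18$ give $\kappa\le32/3$ (take $\mu=3$), while the right side of (1) is $11$. In the plane, $r$ moments for all degrees at once require a surplus of order $r^2$.

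## 5. Conclusion

On a random mesh of dimension at least two, the labels used in Sobolev Training have finite variance precisely from $K=I+2$ onwards. This is the threshold for a Gaussian design, although higher moments are much more expensive than in the Gaussian case. Outside the regimes of Theorem 3.2(3), we have not found a general exact formula for $\kappa$. The results concern the labels and the loss, and make no claim about the error of the trained network.

## A. Notations and standard facts

**The field.** Let $\mathbf k$ be an algebraic closure of the fraction field of $\mathbb R[[z_1,\dots,z_{nK}]]$. The Puiseux field $\mathbb F=\bigcup_{l\ge1}\mathbf k((\pi^{1/l}))$ is algebraically closed. It carries the ultrametric absolute value $|f|=e^{-\operatorname{ord}_\pi f}$, for which nonzero rationals have size $1$.

For a vector or polynomial over $\mathbb F$, let $\|\cdot\|$ be the largest absolute value of a coefficient. Given finitely many polynomials $H$, there is a nonzero rational vector $w$ with $|H(w)|=\|H\|$ for all of them, since $w$ need only avoid finitely many hypersurfaces over $\mathbf k$. We call such a $w$ *generic*.

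**Derivations.** The operators $\partial/\partial z_l$ extend uniquely to $\mathbf k$ and act on $\mathbb F$ coefficientwise. Let $\mathcal D\cong\mathbb F^{nK}$ be their span. Then
$$|\delta f|\le\|\delta\|\,|f|\qquad(\delta\in\mathcal D,\ f\in\mathbb F).\tag{2}$$
We call an element *constant* if all of $\mathcal D$ kills it. Rational multiples of powers of $\pi$ are constant. We write $df$ for the map $\delta\mapsto\delta f$, and apply $\delta$ to polynomials coefficientwise.

**Linear algebra.** A basis $(\delta_j)$ is *orthonormal* if $\|\sum a_j\delta_j\|=\max|a_j|$. By Gaussian elimination with complete pivoting, every subspace $U\subset\mathcal D$ has such a basis, and every linear surjection $L:U\to\mathbb F^r$ is diagonal in suitable orthonormal bases. The absolute values $\tau_1\le\dots\le\tau_r$ of the diagonal entries are its *singular values*. Their product $[L]_U$ is the maximum of $|\det(L\delta_1,\dots,L\delta_r)|$ over $\delta_j\in U$ with $\|\delta_j\|\le1$.

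- **(L1)** If $(L,L')$ is surjective on $U$, then $[L,L']_U=[L]_U\,[L']_{U\cap\ker L}\le[L]_U[L']_U$. To see this, compute the maximal minors in a basis that diagonalizes $L$.
- **(L2)** If $\|L\delta\|\le\rho\|\delta\|$ on a subspace of $U$ of codimension at most $r-j$, then $\tau_j\le\rho$. Indeed, that subspace meets the span of the basis vectors belonging to $\tau_j,\dots,\tau_r$ nontrivially.

**Roots.** For $0\ne P\in\mathbb F[t]$, $\zeta\in\mathbb F$ and $R>0$, the Gauss norm $|P|_{\zeta,R}=\max_j|P^{(j)}(\zeta)|R^j$ is multiplicative. The largest $j$ attaining the maximum is the number of roots, with multiplicity, in the disc $|t-\zeta|\le R$. Consequently:

- **(R)** $|P^{(k)}|_{\zeta,R}\le R^{-k}|P|_{\zeta,R}$, with equality if the disc contains at least $k$ roots.

Applying (2) to each $P^{(j)}(\zeta)$ also gives
$$\big|\delta P+(\delta\zeta)P'\big|_{\zeta,R}\le|P|_{\zeta,R}\qquad(\|\delta\|\le1).\tag{3}$$

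## B. Proofs of the results in Section 3

### B.1. Proof of Lemma 3.3

**Step 1: reduction to an inequality over $\mathbb F$.** Let $\Delta_j$ be the sum of the squared $j\times j$ minors of $V$. By the Cauchy–Binet formula, $\Delta_{I-1}/\Delta_I$ is the sum of the inverse squared singular values of $V$. Hence $s^2\asymp\Delta_I/\Delta_{I-1}$.

We use Hironaka's theorem in the following form (Watanabe, 2009, Theorem 2.3). Let $F\not\equiv0$ be real-analytic near a point. Over a neighbourhood of that point there is a proper analytic map $\Phi$ from a manifold, which is an isomorphism over $\{F\ne0\}$. In suitable local coordinates, both $F\circ\Phi$ and $\det D\Phi$ are monomials times nonvanishing analytic functions.

Take $F=\Delta_I\Delta_{I-1}$. Each factor then has this monomial form too. By compactness, the integral defining $\kappa$ is controlled by finitely many charts, in each of which
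$$s\circ\Phi\asymp\prod_l|z_l|^{N_l},\qquad|\det D\Phi|\asymp\prod_l|z_l|^{A_l-1}.$$
It suffices to prove $A_l\ge\lambda_\theta N_l$ whenever $N_l>0$. We take $l=1$ and drop the index.

Expand $\Phi(\pi z_1,z_2,\dots)$ as a power series. This gives points $x_1,\dots,x_K\in\mathbb F^n$ with $\|x_i\|\le1$ and
$$[dx_1,\dots,dx_K]_{\mathcal D}=e^{-A}.$$
In particular, the coordinate differentials are linearly independent. By (2), every map formed from them has singular values at most $1$.

Leading terms cannot cancel in a sum of squares of real power series. So the largest $I$-minor of $V(x_1,\dots,x_K)$ is, in absolute value, $e^{-N}$ times the largest $(I-1)$-minor. Relabel the points so that the latter uses the first $I-1$ rows. Cramer's rule gives a polynomial $p$ of degree at most $m$ with
$$\|p\|=1,\qquad p(x_i)=0\quad(i<I),\qquad|p(x_i)|\le e^{-N}\quad(i\ge I).$$
Its coefficients are rational functions of $x_1,\dots,x_{I-1}$ over $\mathbb Q$.

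Let $H_{ij}$ be the homogeneous part of degree $j$ of $p(x_i+\cdot)$. After a rational linear change of coordinates, the first basis vector is generic for all the $H_{ij}$. Such a change preserves the properties above. Write $x=(t,y)\in\mathbb F\times\mathbb F^{n-1}$ and $P_i=p(\cdot,y_i)$. Then
$$|P_i|_{t_i,R}=\max_j\|H_{ij}\|R^j,\qquad\text{and so}\qquad|P_i|_{t_i,1}=1.\tag{4}$$
For $i\ge I$, list the numbers $\min\{1,|t_i-\zeta|\}$ over the roots $\zeta$ of $P_i$, padded with ones, as $\beta_{i,1}\le\dots\le\beta_{i,m}$. Factoring $P_i$ and using (4) gives
$$\prod_{k=1}^m\beta_{i,k}=|p(x_i)|\le e^{-N}.\tag{5}$$

**Step 2: splitting the Jacobian.** Let $\mathcal D_0=\{\delta:\delta x_i=0\text{ for }i<I\}$. Every $\delta\in\mathcal D_0$ kills $p$. For $i\ge I$, put $\eta_i=[dy_i]_{\mathcal D_0}\in(0,1]$.

Suppose that $\delta\in\mathcal D_0$ also kills $y_i$. Then it kills $P_i$, and hence its roots, because the characteristic is zero. Taking the root $\zeta$ nearest to $t_i$, we obtain
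$$|\delta t_i|=|\delta(t_i-\zeta)|\le\beta_{i,1}\|\delta\|.$$
By (L1), $[dx_i]_{\mathcal D_0}\le\eta_i\beta_{i,1}$. In particular $\beta_{i,1}>0$.

Let $*$ be an index $i\ge I$ that maximizes $\eta_i\beta_{i,1}$, and write $\eta=\eta_*$ and $\beta_k=\beta_{*,k}$. Define
$$\mathcal D_1=\{\delta:\delta y_*=0\text{ and }\delta y_i=0\text{ for }i<I\},\qquad L=(dt_1,\dots,dt_{I-1})|_{\mathcal D_1}.$$
Let $\tau_1\le\dots\le\tau_{I-1}\le1$ be the singular values of $L$. Applying (L1) in two orders gives
$$\eta\,[dx_1,\dots,dx_{I-1}]_{\mathcal D}=[dx_1,\dots,dx_{I-1},dy_*]_{\mathcal D}\le[L]_{\mathcal D_1}.$$
It also gives $e^{-A}\le[dx_1,\dots,dx_{I-1}]_{\mathcal D}\prod_{i\ge I}[dx_i]_{\mathcal D_0}$. Therefore
$$e^{-A}\le\beta_1^{\,q}\,\eta^{\,q-1}\prod_{j=1}^{I-1}\tau_j.\tag{6}$$

**Step 3: a cluster of roots persists.** Let $2\le\mu\le m$ with $\beta_\mu<1$, and put $R_\mu=\max\{\eta,\beta_\mu\}$. We claim that for every constant vector $w$ with $\|w\|<R_\mu$, the polynomial $p(\cdot,y_*+w)$ is nonzero and has at least $\mu$ roots in some closed disc of radius $\beta_\mu$.

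If $\|w\|<\beta_\mu$, then (4) gives
$$|p(\cdot,y_*+w)-P_*|_{t_*,\beta_\mu}<|P_*|_{t_*,\beta_\mu}.$$
The two polynomials thus have equally many roots in that disc.

Suppose instead that $\|w\|<\eta$. The singular values of $dy_*$ on $\mathcal D_0$ are at most $1$ and have product $\eta$, so each is at least $\eta$. Hence some $\delta\in\mathcal D_0$ has $\delta y_*=w$ and $\|\delta\|<1$.

For each $f$, the series $\exp(\delta)f=\sum_j\delta^jf/j!$ converges in one of the complete fields $\mathbf k((\pi^{1/l}))$. By Leibniz's rule and (2), $\exp(\delta)$ is an isometric field homomorphism. It fixes the coefficients of $p$, and it sends $y_*$ to $y_*+w$ because $\delta w=0$. So it carries the roots of $P_*$ isometrically to those of $p(\cdot,y_*+w)$. This proves the claim.

**Step 4: a cluster forces small singular values.** We show that
$$\tau_{\gamma_\mu}\le\rho:=\beta_\mu\max\{\eta,\beta_\mu\}^{-\theta}\qquad(2\le\mu\le m).\tag{7}$$
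Here $\gamma_\mu\le\sum_{k=2}^md_k=I-1-n$. The case $\beta_\mu=1$ is trivial, so assume $\beta_\mu<1$. Consider
$$W=\Big\{h_0\,p+\sum_{k=2}^{\mu}h_k(y)\,\partial_t^kp\ :\ h_0\in\mathbb F,\ \deg h_k\le\theta k\Big\}.$$
Its elements have degree at most $m$. Since $p$ has degree at least $\mu$ in $t$, the polynomials $p,\partial_t^2p,\dots,\partial_t^\mu p$ are independent over $\mathbb F(y)$. Thus $\dim W=1+\gamma_\mu$, and $\{\delta\in\mathcal D_1:\delta p\in W\}$ has codimension at most $I-1-\gamma_\mu$ in $\mathcal D_1$. By (L2), it suffices to prove $\|L\delta\|\le\rho$ for each $\delta$ in this subspace with $\|\delta\|\le1$.

Let $h_0,h_2,\dots,h_\mu$ represent $\delta p$. Whenever $\delta y=0$, inequality (3) for $P=p(\cdot,y)$ reads
$$\Big|h_0P+(\delta\zeta)P'+\sum_{k=2}^\mu h_k(y)P^{(k)}\Big|_{\zeta,R}\le|P|_{\zeta,R}.\tag{8}$$
We use (8) twice.

First take $y=y_*+w$ as in Step 3, let $\zeta$ be a centre of the disc found there, and let $R>\beta_\mu$. By (R), the summands in (8) have norms
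$$|h_0|,\qquad|\delta\zeta|R^{-1},\qquad|h_k(y)|R^{-k},$$
each multiplied by $|P|_{\zeta,R}$. For all but finitely many $R$, the nonzero ones among these numbers are distinct, so each is at most $1$. Letting $R\downarrow\beta_\mu$ gives
$$|h_0|\le1,\qquad|h_k(y_*+w)|\le\beta_\mu^k .$$

Let $G_j$ be the homogeneous parts of $h_k(y_*+\cdot)$, and take $w=\pi^\nu w_0$ with $w_0$ generic for them and $e^{-\nu}<R_\mu$. For all but finitely many rational $\nu$, the nonzero terms $G_j(w)$ have distinct absolute values. Hence $\|G_j\|e^{-j\nu}\le\beta_\mu^k$. Letting $e^{-\nu}\uparrow R_\mu$ and using $j\le\theta k$ gives $\|G_j\|\le\rho^k$. Therefore $|h_k(y_i)|\le\rho^k$ for every $i$.

Now apply (8) with $y=y_i$, $\zeta=t_i$ and $R=\rho$, where $i<I$. By (R), every summand other than $(\delta t_i)P_i'$ has norm at most $|P_i|_{t_i,\rho}$. The same must then hold for that summand. Since $t_i$ is a root of $P_i\ne0$, (R) gives $|P_i'|_{t_i,\rho}=\rho^{-1}|P_i|_{t_i,\rho}$. Thus $|\delta t_i|\le\rho$, which proves (7).

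**Step 5: summation.** Put $b_k=-\log\beta_k$. Let $a=\min\{-\log\eta,\,b_2\}$, with $a=0$ if $m=1$. By (7),
$$-\log\tau_j\ge b_k-\theta\min\{a,b_k\}\qquad(\gamma_{k-1}<j\le\gamma_k).$$
For $m\ge2$, the case $\theta=0$, $\mu=2$ of (7) gives $-\log\tau_1\ge b_2$, which improves the bound for $j=1$ by $\theta a$. Substituting in (6),
$$A\ge qb_1+(q-1+\theta)a+\sum_{k=2}^m(\gamma_k-\gamma_{k-1})\big(b_k-\theta\min\{a,b_k\}\big).$$
With $\mu(v)=\#\{k:b_k>v\}$, the right side equals
$$\int_0^a\big(2q-1+\theta+(1-\theta)\gamma_{\mu(v)}\big)\,dv+\int_a^{b_1}\big(q+\gamma_{\mu(v)}\big)\,dv .$$
Both integrands are at least $\lambda_\theta\,\mu(v)$. By (5), $A\ge\lambda_\theta\sum_kb_k\ge\lambda_\theta N$. ∎

### B.2. Proof of Lemma 3.4

For each $r$ and all small $\varepsilon$, we find a set of volume at least $c\varepsilon^r$ on which $s\le C\varepsilon$. This implies divergence.

*Smooth hypersurface.* Let $p_0=t-(y^1)^m$, where $y^1$ is the first coordinate of $y$. An element of $\Pi_m^n$ that vanishes on $\{p_0=0\}\cap B$ is divisible by $p_0$, and so is a scalar multiple of it. We can therefore choose $K$ distinct points of this set such that the first $I-1$ rows of $V$ are independent. Fix small neighbourhoods of these points in $B$, with disjoint closures.

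If the first $I-1$ neighbourhoods are small enough, any $x_1,\dots,x_{I-1}$ in them are zeros of a polynomial $p$ close to $p_0$. In particular, $\frac12\le\partial_tp\le2$ on $B$. The set $\{|p|\le\varepsilon\}$ then has volume at least $c\varepsilon$ in each of the other $q$ neighbourhoods. So, on a set of uniformly separated configurations of volume at least $c\varepsilon^q$, some $p\in\Pi_m^n$ satisfies
$$\partial_tp(x_1)\ge\tfrac12,\qquad\max_i|p(x_i)|\le\varepsilon.\tag{9}$$

*Hyperplane.* Let $x_1,\dots,x_n$ range over $\frac12B$, and let $\ell$ be an affine function with $|\nabla\ell|=1$ that vanishes on them. Place the other $K-n$ points in $\{|\ell|\le\varepsilon^{1/m}\}$ and test with $\ell^m$. This construction also works for $n=1$, where it shows that a finite second moment of $1/s$ requires $K\ge2m+2$.

*Cluster.* Put $M=\binom{n+\mu-1}{n}\le I-1$. Take $x_1\in\frac12B$ and place $q+M-1$ further points within $\varepsilon^{1/\mu}$ of it. Vanishing to order $\mu$ at $x_1$ imposes $M$ linear conditions, and vanishing at the remaining points imposes $I-1-M$. Some $p$ with unit coefficient vector satisfies all of them. It is $O(\varepsilon)$ on the cluster. ∎

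### B.3. Proof of Theorem 3.2

**Part 1.** For $q\le2$, use Lemma 3.4. For $q\ge3$, take $\theta=\frac12$. Since $d_j\ge j+1$,
$$\gamma_\mu\ge\lfloor\mu^2/4\rfloor+\mu-1\ge\frac{\mu^2+4\mu-5}{4}.$$
The two quotients in Lemma 3.3 are thus at least
$$1+\frac\mu4+\frac7{4\mu}\ge1+\frac{\sqrt7}{2}\qquad\text{and}\qquad\frac12+\frac\mu8+\frac{39}{8\mu}\ge\frac12+\frac{\sqrt{39}}4 .$$
Both numbers exceed $2$.

**Part 2.** For $\theta=\frac12$,
$$1+\gamma_\mu\ge\sum_{k=1}^\mu\frac{(k/2)^{n-1}}{(n-1)!}\ge\frac{\mu^n}{2^{n-1}n!}.$$
Both entries of the inner minimum in Lemma 3.3 are at least $(q+1+\gamma_\mu)/2$. Hence
$$\kappa\ge\frac1{2^nn!}\min_{\mu\le m}\Big(\frac q\mu+\mu^{n-1}\Big)\ge\frac1{2^nn!}\max\Big\{\frac qm,\ q^{1-1/n}\Big\}.$$
Conversely, Lemma 3.4 gives $\kappa\le n(q/\mu+\mu^{n-1})$ for $\mu\le m$. Take $\mu=\min\{m,\lceil q^{1/n}\rceil\}$.

**Part 3.** Lemma 3.4 gives the upper bound in (1). We prove the lower bound in each regime.

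For $\theta=1$, the two entries in Lemma 3.3 are $q+\gamma_\mu$ and $2q$, and $q+\gamma_m=K-n$. If $m\le2$, then $\lambda_1$ is exactly the right side of (1).

In the third regime, the hypothesis says that $q\ge\gamma_m$ and $(K-n)/m\ge d_m$, again with $\theta=1$. Hence
$$2q\ge q+\gamma_\mu\ge K-n-(m-\mu)d_m\ge\mu\,\frac{K-n}{m}.$$
Both quantities in the maximum defining this regime are at most $n(I-1)$, so $K\ge nI$ suffices.

If $q\le n-1$, take $\theta=\frac12$. Then $(\gamma_1,\gamma_2,\gamma_3)=(0,n,2n)$, and both entries are at least $q\mu$ for $\mu\le3$. Each later increment of $\gamma_\mu$ is at least $n(n+1)/2\ge2q$, so this persists for all $\mu$. ∎

### B.4. Proof of Theorem 3.1

**Part 1.** Fix $1\le r<\kappa$. By Theorem 3.2, $r=2$ is allowed when $K\ge I+2$. We bound the term $j=1$; the other terms are treated identically.

Suppose that $S_1=\{1,\dots,K\}$. Write $x_i=x_1+Rw_i$, where $w$ lies in
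$$\Sigma=\{w:\ w_1=0,\ \max_i|w_i|=1\}.$$
In these polar coordinates, $dx_2\cdots dx_K=R^{n(K-1)-1}\,dR\,d\varsigma(w)$ for a finite measure $\varsigma$ on $\Sigma$. The region $|x_1|<\frac12$, $\frac14<R<\frac12$ lies in $B^K$, and there $s(X)\asymp s(w)$. Consequently $\int_\Sigma s^{-r}\,d\varsigma<\infty$.

Let $T$ be the Taylor polynomial of $u$ of degree $m$ at $x_1$. The fit is a weighted orthogonal projection that reproduces $T$, so
$$\sum_{i\le K}|(p_1-T)(x_i)|^2\le\omega_0^{-1}\sum_{i\le K}|f_i-T(x_i)|^2 .$$
Expanding $p_1-T$ in powers of $(x-x_1)/R$ gives
$$|g_1-\nabla u(x_1)|\le\frac{C}{s(w)}\Big(\|u\|_{C^{m+1}}R^m+\sigma R^{-1}\sum_{i\le K}|\xi_i|\Big).\tag{10}$$

There are at most $J^{K-1}$ choices of $S_1$. By convexity, $|B(x_1,R)\cap\Omega|\ge cR^n$ for $R\le\operatorname{diam}\Omega$. The other $J-K$ points therefore avoid this ball with probability at most $Ce^{-cJR^n}$. For $\lambda>-n(K-1)$, it follows that
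$$\mathbb E\big[R^\lambda s(w)^{-r}\big]\le CJ^{K-1}\int_0^\infty R^{\lambda+n(K-1)-1}e^{-cJR^n}dR\int_\Sigma s^{-r}d\varsigma\le C'J^{-\lambda/n}.$$
We apply this to (10) with $\lambda=mr$ and $\lambda=-r$. The second choice is admissible because $r<\kappa\le q\le K-1$.

**Part 2.** Map $B$ by a translation and dilation onto a ball $B'$ whose concentric triple has closure in $\Omega$. Let $G$ be the event that $x_1,\dots,x_K$ lie in the images of the neighbourhoods used for (9), and that all other mesh points lie outside the triple ball.

On $G$ we have $S_1=\{1,\dots,K\}$. The first component of $g_1$ is $\sum_{i\le K}a_if_i$, where the vector $a$ depends only on the mesh. Polynomial reproduction gives $\sum_ia_ip(x_i)=\partial_tp(x_1)$ for all $p\in\Pi_m^n$. By (9), for small $\varepsilon$,
$$\mathbb P\big(G\cap\{|a|\ge c/\varepsilon\}\big)\ge c'\varepsilon^q .$$
Since $q\le2$, we obtain $\mathbb E[|a|^2\mathbf 1_G]=\infty$.

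If $\sigma>0$, the conditional variance of this component is $\sigma^2|a|^2$, so $\mathcal E_2=\infty$.

Finally, let $\sigma=0$. On $G$ the $K$ points are uniformly separated, so they have Lagrange polynomials of degree less than $K$ with bounded coefficients. Hence
$$|a|^2\le C\sum_{|\alpha|<K}\Big|\sum_{i\le K}a_ix_i^\alpha\Big|^2\qquad\text{on }G.$$
For at least one monomial $u=x^\alpha$, the label $g_1$ therefore has infinite second moment. Since $\nabla u$ is bounded on $\Omega$, $\mathcal E_2=\infty$. ∎
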